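# Strong Invariants Are Computable in the Plane

Claude

*Autonomous unpublished manuscript*

### Strongest Polynomial Invariants of Single-Path Loops with Two Variables, from the Effective Vojta Inequality

**Abstract.** We give an algorithm that computes the strongest polynomial invariant of every unguarded single-path loop with two variables, rational initial values, and polynomial updates with rational coefficients. The updates may have any degree and need not be invertible, triangular or linearizable. The proof uses the effective Vojta inequality for integral points on curves and surfaces, a special case of a theorem announced in December 2026, which we take as given. The main task is to certify that a loop has no invariant of any degree. For loops that cannot be linearized, we show that the absence of invariants, whenever true, is provable in one fixed sound theory. We obtain no complexity bound.

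## 1 Introduction

A polynomial invariant of a loop is a polynomial equation satisfied by every reachable state. These equations form an ideal, and a basis of this ideal is the *strongest polynomial invariant*. It is computable for affine loops [8, 9], also with nondeterministic branching [6], and for the linearizable loops known as solvable [18]. For general polynomial updates, one can compute the invariants up to any prescribed degree [14], but this does not reveal when all generators have been found.

Müllner, Moosbrugger and Kovács [15] named the problem for single-path loops SPInv and proved it at least as hard as the Skolem problem. Proofs that the Skolem problem is decidable have since been announced [7, 10]. They remove that obstacle but give no algorithm for nonlinear loops. We give one for two variables, the first case that canonical heights alone do not settle.

**Problem setting.** Figure 1 shows three loops. Loop (a), the discretized Van der Pol oscillator, is the motivating example of [15]. It is neither solvable nor invertible.

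| | Initial state | Simultaneous update |
|---|---|---|
| (a) | $(x_0,y_0)\in\mathbb Q^2$ | $(x,y)\gets\big(x+\Delta y,\ y+\Delta(y(1-x^2)-x)\big)$, with $\Delta\in\mathbb Q^\times$ |
| (b) | $(N,1)$, with $N\in\mathbb N$ | $(x,y)\gets(x-1,\ xy)$ |
| (c) | $(2^a,2^b)$, with $a,b\ge1$ coprime | $(x,y)\gets(x^2,\ y^2)$ |

*Figure 1. Three loops with two variables.*

The other two loops show what an algorithm must overcome. Loop (b) falls onto the line $y=0$, but only after $N+1$ iterations. Loop (c) has the invariant $x^b-y^a$ and none of smaller degree. So neither the time at which an invariant curve is reached nor its degree is bounded in terms of the update.

> **The Planar SPInv Problem.** Given $F\in\mathbb Q[x,y]^2$ and $\mathbf x_0\in\mathbb Q^2$, compute a basis of the ideal of polynomials vanishing at all points $\mathbf x_n=F^n(\mathbf x_0)$, $n\ge0$.

**Theorem 1.1.** *Given the effective Vojta inequality (Theorem 2.1), Planar SPInv is computable. In particular, it is then decidable whether such a loop has a nonzero polynomial invariant, and whether it reaches only finitely many states.*

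Theorem 2.1 is very recent, and we have not re-examined its proof. A reader who does not yet accept it should read Theorem 1.1 as conditional on it.

**Certifying that there is no invariant.** If the orbit is not Zariski dense, a search finds an invariant. For dense orbits we search for a formal proof of density. By Gödel's completeness theorem, this search can fail only if some model of our theory believes that the orbit is not dense. We show that such a model contains a sequence of rational curves, each mapped onto the next, some of them of nonstandard size. We then rule out these sequences using the dynamics of $F$ at infinity.

**Our contributions.**

- Section 3 gives the algorithm and reduces its termination to excluding these sequences, which we call *paths*.
- Section 4 studies curves that approach an invariant divisor at infinity.
- Sections 5 and 6 exclude paths in every case of the Favre–Jonsson classification of plane polynomial maps.

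## 2 Preliminaries

### 2.1 Loops and Curves

Solving SPInv amounts to computing the Zariski closure of the orbit. Fix a finite set $S$ of places of $\mathbb Q$, containing the real place, such that $\mathbf x_0$ and the coefficients of $F$ are $S$-integral. We write $\operatorname{ht}$ for logarithmic heights. By Pezda [17], the period of an $S$-integral periodic point of $F$ has an explicit bound depending only on a prime outside $S$.

Curves are geometrically irreducible. A *Siegel curve* is an affine plane curve whose normalization is $\mathbb A^1$ or $\mathbb G_m$. These are its two possible *types*, with one and two branches at infinity. By Siegel's theorem, a curve with infinitely many $S$-integral points is a Siegel curve.

Suppose $F$ maps a Siegel curve onto one of the same type. The induced map of normalizations is a polynomial or a monomial, say of degree $\delta$. It is bijective on branches at infinity and has ramification index $\delta$ at each.

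### 2.2 The Effective Vojta Inequality

We use the following case of [16, Theorem A], in the form applied in [10, Proposition 2.4]. The counting term of the general inequality is bounded on integral points. Heights are given by explicit presentations.

**Theorem 2.1.** *Let $U$ be a smooth affine curve or surface over a number field $K$. Let $X$ be a smooth projective compactification with normal crossing boundary $D$, and let $L$ be ample. Given a finite set of places $S$ and a rational $\varepsilon>0$, one can compute a proper closed set $Z\subset X$ and a constant $\kappa$ such that*
$$\operatorname{ht}_{K_X+D}(P)\le\varepsilon\operatorname{ht}_L(P)+\kappa$$
*for all $P\in U(K)\setminus Z$ with $S$-integral coordinates.*

### 2.3 Valuations and Dynamical Degrees

The facts below are from [3, 4, 5], read over $\overline{\mathbb Q}$.

We consider valuations $\nu:\overline{\mathbb Q}[x,y]\to\mathbb R\cup\{\infty\}$ that are trivial on constants. Put
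$$m(\nu)=\max\{0,-\nu(x),-\nu(y)\},\qquad F_*\nu(P)=\nu(P\circ F).$$
A valuation is *at infinity* if $m(\nu)>0$ and *normalized* if $m(\nu)=1$. A branch at infinity $w$ of a curve $C$ defines a valuation, and $\deg C=\sum_w m(w)$.

**The tree.** Ordered pointwise, normalized valuations form a tree with root $-\deg$ and meet $\wedge$. There are four kinds.

- *Divisorial* and *irrational* valuations are monomial in some birational coordinates, with value groups of rank one and two respectively.
- *Infinitely singular* valuations are maximal. Their value group is a noncyclic subgroup of $\mathbb Q$, and their residue field is $\overline{\mathbb Q}$.
- *Curve* valuations come from formal branches.

The *skewness* $\alpha$ decreases strictly from $1$ at the root. It is rational on divisorial valuations, irrational on irrational ones, and $-\infty$ on curve valuations. The *thinness* $A$ increases strictly from $-2$. We apply the order and $\alpha$ after normalizing, and extend $A$ homogeneously.

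For normalized $\nu$ and $P\ne0$,
$$-\nu(P)=\sum_w m(w)\,\alpha(\nu\wedge w),\tag{1}$$
where $w$ runs over the branches at infinity of $P=0$, with multiplicity. Thus $\nu(P)$ is $(\deg P)$-Lipschitz for the tree metric defined by $\alpha$, and is locally constant near an infinitely singular valuation.

If $F$ has Jacobian determinant $J\neq0$ and $F_*\nu$ is at infinity, then
$$A(F_*\nu)=A(\nu)+\nu(J).\tag{2}$$

**Classes.** Divisors at infinity on all smooth compactifications of the plane generate a Hilbert space $L^2$. Its intersection form has signature $(1,\infty)$, and it contains all nef classes. Let $H$ be the class of a line.

A valuation at infinity defines a class $Z_\nu$ by $Z_\nu\cdot D=\nu(D)$. For other valuations put $Z_\nu=0$. Then
$$Z_\nu\cdot H=m(\nu),\qquad Z_\nu\cdot Z_{\nu'}=m(\nu)m(\nu')\,\alpha(\nu\wedge\nu').$$
For normalized valuations these classes are linearly independent. They lie in $L^2$ exactly when $\alpha$ is finite, and their convergence in $L^2$ is convergence in the tree metric.

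Let $F$ be dominant, with topological degree $\lambda_2$, and put $\lambda=\lim(\deg F^n)^{1/n}$. Then $\lambda_2\le\lambda^2$. The operators $F_*$ and $F^*$ are adjoint, with $F_*F^*=\lambda_2$ and $F_*Z_\nu=Z_{F_*\nu}$.

**Theorem 2.2** ([3]; [5, Theorem C, Section 5 and Appendix A]). *Let $F$ be dominant.*

**(a)** *If $\lambda_2<\lambda^2$, then $\deg F^n\asymp\lambda^n$. There are a normalized valuation $\nu_*$ of finite skewness and a nef class $\theta$ with*
$$F_*\nu_*=\lambda\nu_*,\qquad F^*\theta=\lambda\theta,\qquad \theta\cdot H=1,\qquad\theta^2=0.$$
*For some $\kappa>0$ and every $Z\in L^2$, we have $\lambda^{-n}F_*^nZ\to\kappa(Z\cdot\theta)Z_{\nu_*}$.*

**(b)** *If $\lambda_2=\lambda^2$ and $\deg F^n/\lambda^n$ is unbounded, then $\deg F^n\asymp n\lambda^n$. In suitable polynomial coordinates,*
$$F=\big(P(x),\ Q_0(x)y^\lambda+\text{lower powers of }y\big),\qquad \deg P=\lambda,\quad\deg Q_0\ge1.$$

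**(c)** *If $\lambda_2=\lambda^2>1$ and $\deg F^n/\lambda^n$ is bounded, then $F$ is finite. After replacing $F$ by $F^2$, the normalized valuations with $\alpha\ge0$, $A\le0$ and $F_*\nu=\lambda\nu$ form a set $\mathcal T$ that is the same for all iterates. In suitable polynomial coordinates, $\mathcal T$ is a closed segment of monomial valuations with divisorial endpoints, possibly reduced to a point.*

The Van der Pol loop has $\lambda=2$ and $\lambda_2=3$, so it falls under (a).

## 3 From Strongest Invariants to Paths of Curves

### 3.1 The Algorithm

Let $T_0$ be a finite fragment of ZFC that proves the finitely many classical theorems of algebra, analysis and number theory that we apply inside models below. Let $T$ be $T_0$ together with all the inequalities output by the algorithm of Theorem 2.1.

The axioms of $T$ are computably enumerable. By reflection, $T$ has a transitive model. Hence every arithmetic sentence provable in $T$ is true.

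**Algorithm 1.** Run the following searches in parallel.

1. Search for a proper closed set $Y$ with $\mathbf x_0\in Y$ and $F(Y)\subseteq Y$. On success, apply Lemma 3.1.
2. Search for a finite-dimensional space of polynomials that contains $x,y$ and is stable under composition with $F$. On success, the coordinates of $\mathbf x_n$ are linear recurrence sequences. Compute their relations by [8].
3. Search for a proof in $T$ that the orbit is Zariski dense. On success, return the zero ideal.

**Lemma 3.1.** *Given $Y$ as in Search 1, the closure of the orbit is computable.*

*Proof.* Generate the orbit until a point repeats or some $\mathbf x_n$ lies on a periodic curve of $Y$. One of these happens, because the images of a component containing infinitely many orbit points are again components.

In the second case, consider the return map on the normalization of that curve. If its degree is at least two, canonical heights decide whether $\mathbf x_n$ is preperiodic. If its degree is one, preperiodicity is periodicity, which Pezda's bound decides. If $\mathbf x_n$ is not preperiodic, the closure consists of the cycle of curves and the points $\mathbf x_0,\dots,\mathbf x_{n-1}$. ∎

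Every output of Algorithm 1 is correct. Search 1 succeeds when the orbit is not dense, and Search 2 succeeds when $\deg F^n$ is bounded. By the completeness theorem, Theorem 1.1 therefore follows from the next statement.

**Theorem 3.2.** *If the orbit is dense and $\deg F^n$ is unbounded, then the orbit is dense in every model of $T$.*

For the rest of the proof, assume these hypotheses. In particular, $F$ is dominant. Suppose that the orbit is not dense in a model $M$ of $T$. Passing to an elementary extension, take $M$ to be $\aleph_1$-saturated.

### 3.2 Working in the Model

An integer, algebraic number, polynomial or curve of $M$ is *standard* if it is an actual one. We keep $\overline{\mathbb Q}$ for the standard algebraic numbers. A real number of $M$ is *finite* if it is bounded by a standard integer. It then has a standard part, written $\operatorname{st}$.

We apply Section 2.3 in the real world. Facts checked by a finite computation also hold in $M$, together with their classical consequences. Examples are the form of $F$ in a chart, and height inequalities derived from polynomial identities. We use three such consequences repeatedly.

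- **(H1)** An algebraic number of standard degree and finite height is standard.
- **(H2)** Let $g$ be a standard nonconstant self-map of $\mathbb P^1$ and $u$ a standard non-preperiodic point. The points $g^n(u)$ are distinct, and have infinite height for nonstandard $n$. If $\deg g\ge2$, their heights are eventually $\asymp(\deg g)^n$, with standard constants.
- **(H3)** If $\deg g\ge2$ and $u$ has infinite height, then heights increase strictly along the orbit of $u$.

### 3.3 Paths

A *path* is a sequence of Siegel curves of $M$, defined over $\mathbb Q$ and of the same type, each mapped onto the next by $F$, of one of two kinds.

- A **cycle** is periodic. Each member contains infinitely many orbit points, and some member is nonstandard.
- A **chain** is a sequence of distinct curves $D_L\to\dots\to D_1$, with $L$ nonstandard, that has the following properties.
  1. $D_j$ is standard for standard $j$, and a standard iterate maps $D_1$ into a standard proper closed invariant set.
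  2. For some nonstandard $n$, we have $\mathbf x_{n-j}\in D_j$ for all $j\le L$, and $\mathbf x_k$ is nonstandard for every nonstandard $k<n$.
  3. Any formula with standard parameters that holds of $(j,D_j)$ for all large standard $j$ holds for all nonstandard $j\le L$.

By property 3, $D_j$ is nonstandard when $j$ is. On any path, a standard number of steps from a nonstandard member leads to a nonstandard member, since components of preimages of standard curves are standard.

We may replace $F$ by a standard iterate, taking the corresponding subsequences of the path and the orbit. The new orbit is still dense in the real world.

**Lemma 3.3.** *There is a path.*

*Proof.* If the orbit is finite in $M$, its eventual period $r$ is standard by Pezda's bound. It then enters the standard proper closed invariant set $Y=\operatorname{Fix}(F^r)$.

If the orbit is infinite in $M$, the curves in its closure are Siegel curves over $\mathbb Q$, permuted cyclically. They have the same type, because $\mathbb A^1$ does not map onto $\mathbb G_m$. If one is nonstandard, they form a cycle. Otherwise their union $Y$ is standard.

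We may thus assume that the orbit enters a standard proper closed invariant set $Y$ defined over $\mathbb Q$. Let $n$ be the first entry time. It is nonstandard, because the real orbit is dense.

Suppose $\mathbf x_k$ is standard for some nonstandard $k<n$. Choose a standard integer polynomial vanishing on $Y$, and a standard prime $\ell\notin S$ modulo which it does not vanish at $\mathbf x_k$. Modulo $\ell$, the orbit is periodic from time $\ell^2$ on. So $\mathbf x_k$ is congruent to an orbit point in $Y$, a contradiction.

For standard $j\ge1$, the nonstandard point $\mathbf x_{n-j}$ therefore lies on a unique component $D_j$ of $F^{-j}(Y)$. This is a standard curve over $\mathbb Q$. It is a Siegel curve, since otherwise Theorem 2.1 for its normalization would make all its integral points standard.

We have $F(D_{j+1})=D_j$. The curves are distinct, since $D_j$ first enters $Y$ after exactly $j$ steps. Their type is eventually constant, and we discard the first few. There are only countably many formulas with standard parameters, so saturation provides a nonstandard $L$ as required. ∎

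A *pencil* for $F$ is a standard nonconstant rational function $\varphi$ such that $\varphi\circ F^r=g\circ\varphi$ for some standard $r\geq1$ and some self-map $g$ of $\mathbb P^1$.

**Lemma 3.4.** *For a pencil, $\varphi(\mathbf x_{k+r})=g(\varphi(\mathbf x_k))$ for all $k$, subject to $k+r<n$ in the case of a chain. Moreover, $\varphi$ is nonconstant on every member of the path.*

*Proof.* The indeterminacy points of $\varphi$ form a standard finite $F^r$-invariant set. The orbit avoids it at standard times by density. At the other relevant times it avoids it because the orbit is infinite, or by property 2. This gives the identity.

By density, $\varphi(\mathbf x_k)$ is not preperiodic for standard $k$. By (H2), $\varphi$ cannot be constant on a member of a cycle. If it were constant on a member of a chain, it would be constant on some standard $D_j$. Then $\varphi(\mathbf x_{n-j})$ would be standard, again contradicting (H2). ∎

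Let $w$ be a branch at infinity of a nonstandard member $C$. Its *limit valuation* is defined on standard polynomials by
$$\omega(P)=\operatorname{st}\big(w(P)/\deg C\big).$$
Let $c(C)$ be the sum of the classes $Z_\omega$ over the branches of $C$. Then $c(C)\cdot H=1$. Passing to the next member replaces the limit valuations by a common positive multiple of their images under $F_*$.

**Lemma 3.5.** *The class $c=c(C)$ is nef. On every smooth compactification $(X,D)$ with normal crossing boundary, $(K_X+D)\cdot c\le0$. Each limit valuation at infinity has finite skewness and finite thinness.*

*Proof.* A nonzero standard polynomial $P$ does not vanish identically on $C$, so $\sum_\omega\omega(P)\le0$. Hence $c$ meets the strict transform of $P=0$ nonnegatively. It also meets boundary components nonnegatively, so it is nef. Since $c^2\ge0$ and $\alpha\le1$, the skewnesses are finite.

Fix $X$ and a standard $\varepsilon>0$. Along a curve, heights are asymptotically proportional to degrees. For a cycle, Theorem 2.1 applied to the orbit points on $C$ gives $(K_X+D)\cdot C\le\varepsilon\deg C$. For a chain, apply it to $\mathbf x_{n-j}\in D_j$ for large standard $j$, and use property 3.

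Finally, $(K_X+D)\cdot Z_\omega$ is at least $-2$ and increases to $A(\omega)$ as $X$ runs through the blow-ups of $\mathbb P^2$ at infinity. So the thinnesses are finite. ∎

## 4 Curves Near an Invariant Divisor

A branch can be followed along the path. On a cycle it returns to itself, and on a chain it arrives at a branch of $D_1$. We will exhibit behavior incompatible with both.

Let $E$ be a standard divisor at infinity with $F_*\operatorname{ord}_E=\lambda\operatorname{ord}_E$. Then $\lambda$ is an integer. Choose birational coordinates $(z,u)$ with $E=\{z=0\}$, and let $g$ be the induced map of the $u$-line.

A branch $w$ *meets $E$ at $u_0$* if $w(z)>0$ and $u$ takes the value $u_0$ on it. We then put
$$t(w)=w(u-u_0)/w(z),$$
using $1/u$ when $u_0=\infty$.

**Lemma 4.1.** *The following hold for every sufficiently small standard $t_0>0$.*

**(i)** *Suppose $w$ meets $E$ at a point $u_0$ where $g$ has local degree less than $\lambda$, and $t(w)<t_0$. Then $F_*w$ meets $E$ at $g(u_0)$, and $t(F_*w)<t(w)$.*

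**(ii)** *For every standard $c>0$ there is a standard $j$ with the following property. Let $w$ be a branch of $C$ meeting $E$ at $u_0$, with $w(z)\ge c\deg C$ and $t(F_*^jw)\ge t_0$. Suppose that at $u_0,\dots,g^{j-1}(u_0)$ the map $F$ is regular, $(z\circ F)/z^\lambda$ is a unit, and $g$ has local degree less than $\lambda$. Then $C$ lies in the zero set of a nonzero polynomial in $\overline{\mathbb Q}(u_0)[z,u]$ of standard degree that does not otherwise depend on $C$.*

*Proof.* (i) For small $t=t(w)$, the order of a polynomial of bounded degree in $z,u-u_0$ is determined by its lowest term in $z$. Hence
$$t(F_*w)=\frac{kt}{\lambda+et},$$
where $k\le\lambda-1$ is the local degree and $|e|$ is bounded independently of $u_0$.

(ii) The local ideal generated by $z\circ F^j$ and $u\circ F^j-g^j(u_0)$ has colength at most $(\lambda(\lambda-1))^j$. It therefore contains a nonzero polynomial $P$ of degree at most $2(\lambda(\lambda-1))^{j/2}$. We have
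$$w(P)\ge t_0\lambda^jc\deg C.$$
Unless $P$ vanishes on $C$, it has $O(\deg P\cdot\deg C)$ zeros there. For large $j$ these estimates are incompatible. ∎

For a chain we always take $t_0$ smaller than $t(w)$ for each branch $w$ of $D_1$ that meets $E$. Then no branch on a path satisfies the hypotheses of (i) at all subsequent steps.

## 5 Loops with $\lambda_2<\lambda^2$

Put $\mu=\lambda_2/\lambda<\lambda$, so that $F_*\theta=\mu\theta$. We show that all nonstandard members have class $\theta$, and then that this is impossible.

### 5.1 Curves Attracted to $\nu_*$

**Proposition 5.1.** *Every nonstandard member $C$ has $c(C)=\theta$.*

*Proof.* Otherwise $\theta\cdot c(C)>0$ by the Hodge index theorem. Choose a limit valuation $\omega$ with $\theta\cdot Z_\omega>0$. By Theorem 2.2(a), its normalized iterates converge to $\nu_*$ in the tree metric. We follow the corresponding branch.

*Case 1: $\nu_*$ is irrational.* Choose coordinates $(z_1,z_2)$ in which it is monomial. There is an integer matrix $B$ such that $F_*$ acts by $B$ on $(w(z_1),w(z_2))$ whenever the direction of this vector is near that of $\nu_*$.

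This direction is an irrational, attracting eigendirection. So arbitrarily small intervals around it are invariant, and no power of $B$ has a rational eigenvector. Our branch enters each such interval. It can therefore neither return to itself nor reach a branch of $D_1$.

*Case 2: $\nu_*$ is infinitely singular.* For divisorial $\nu<\nu_*$ close to $\nu_*$, consider
$$U=\{w:w\wedge\nu_*>\nu\}.$$
By (1), $m(F_*w)=\lambda m(w)$ on $U$. So $F_*/\lambda$ preserves order there. It moves the points just below $\nu_*$ towards $\nu_*$, since their iterates converge to it. Thus $U$ is invariant.

The set $U$ consists of the valuations centered at one point of a compactification. Its invariance says that $F$ is regular at this point and fixes it, so it also holds in $M$. Taking $U$ small excludes chains.

Let $\Gamma$ be the value group of $\nu_*$. Iterating a divisorial valuation in $U$ and using (1) shows that $\Gamma\subseteq b^{-1}\mathbb Z[1/\lambda]$ for some $b$. Here $\lambda$ is an integer, being the order with which $F$ pulls back the boundary at a fixed center lying on just one boundary component. As $\Gamma$ is not cyclic, it is divisible by a prime factor of $\lambda$. So $[\Gamma:\lambda\Gamma]<\lambda$.

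There is no defect in residue characteristic zero, so this index is the local degree of $F$ at $\nu_*$. On suitable normal models, $F$ is a finite germ of that degree at the center of $\nu_*$. Shrinking $U$, every branch in $U$ therefore has $\delta<\lambda$. Its image $w'$ satisfies $\delta\,m(w')=\lambda\,m(w)$. So $m$ increases strictly, which excludes cycles.

*Case 3: $\nu_*$ is divisorial.* Use Section 4 for its divisor $E$. Since $\lambda\deg g\le\lambda_2$, we have $\deg g<\lambda$. By Lemma 4.1(i), every branch on the path that meets $E$ has $t\ge t_0$.

After a large standard number of steps our branch meets $E$, say at $u_0$. By (1), convergence to $\nu_*$ is uniform on the functions $u-a$, $a\in\overline{\mathbb Q}$, and $1/u$. So $t\ge t_0$ forces $u_0$ to be nonstandard. It has standard degree, and hence infinite height.

At such a point $F$ is regular and $(z\circ F)/z^\lambda$ is a unit. If $\deg g\ge2$, then (H3) gives a contradiction.

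Suppose $\deg g=1$. Let $C_i$, for standard $i\ge0$, be the subsequent members. Their branches $w_i$ meet $E$ at the nonstandard points $u_i=g^i(u_0)$. Since $\deg F^i=O(\lambda^i)$, the ratios $w_i(z)/\deg C_i$ have a common standard positive lower bound. Lemma 4.1(ii) gives one standard polynomial $P$ such that $P(u_i;z,u)$ is nonzero and vanishes on $C_i$ for all $i$.

Each $u_i$ is transcendental over $\overline{\mathbb Q}$. The pairs $(u_i,C_i)$ are thus generic members of finitely many standard one-parameter families. Two of them, say $i$ and $i+r$, belong to the same family. So $F^r$ acts on this family. The action has degree one, because it covers $g^r$. The same then holds for the family of curves obtained by forgetting $u_i$.

Suppose $k$ curves of the family pass through a general point $\mathbf p$. Their images are the $k$ curves through $F^{rl}(\mathbf p)$. By injectivity, all $\lambda_2^{rl}$ points with the same image as $\mathbf p$ lie on the same $k$ curves. Since $\lambda_2\ge\lambda>1$, Bézout's theorem forces $k=1$. The family is therefore the family of fibers of a pencil, contradicting Lemma 3.4. ∎

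### 5.2 Curves of Class $\theta$

**Proposition 5.2.** *There is no path when $\lambda_2<\lambda^2$.*

*Proof.* By Proposition 5.1, $\theta$ is a positive combination of the classes of one or two normalized valuations. We call them its *ends*. Since $F_*\theta=\mu\theta$, after replacing $F$ by $F^2$ each end satisfies $F_*\omega=\mu\omega$.

Write $\theta(w)=\theta\cdot Z_w$. This function extends continuously to curve valuations and satisfies
$$0\le\theta(w)\le m(w),\qquad\theta(F_*w)=\lambda\theta(w).\tag{3}$$
It vanishes at the ends because $\theta^2=0$, and it decreases strictly towards them. So its zeros in the tree are exactly the valuations at or above an end.

**Step 1: the kind of an end determines the kind of $\mu$.**

If $\omega$ is divisorial, then $\mu$ is a positive integer.

If $\omega$ is irrational, $F_*$ acts nearby by an integer matrix $B$, as in Case 1 above. By (3), no power of $B$ is scalar. Hence no power of $\mu$ is rational, and no power of $B$ has a rational eigenvector.

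If $\omega$ is infinitely singular, then $\mu$ is rational. Take $\nu<\omega$ close enough that $m(F_*\nu)=\mu$ and $\nu(J)=\omega(J)$. Then $\nu'=F_*\nu/\mu$ satisfies $\nu'\le\omega$, and (3) gives $\nu'<\nu$. The thinness $A(\omega)$ is finite by Lemma 3.5. So (2) yields
$$\mu\big(A(\omega)-A(\nu')\big)=A(\omega)-A(\nu),$$
and therefore $\mu<1$.

These three conclusions exclude one another. All ends thus have the same kind.

**Step 2: the ends are not divisorial.**

Otherwise $\theta$ is a rational nef class on a compactification $(X,D)$ containing them. Lemma 3.5 gives $K_X\cdot\theta\le-D\cdot\theta<0$. By Riemann–Roch and the Hodge index theorem, $\theta$ is proportional to the fiber class of a fibration $\varphi:X\to\mathbb P^1$ with rational fibers. Since $F^*\theta=\lambda\theta$, this is a pencil whose base map has degree $\lambda$.

Choose $k$ with $\mu^k+1<\lambda^k$. On a model resolving $F^k$, the divisor $(\mu^k+1)H-(F^k)^*H$ has positive degree on a general fiber. After adding a multiple of a fiber, its base locus lies in finitely many fibers. Outside these,
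$$\operatorname{ht}(F^k\mathbf p)\le(\mu^k+1)\operatorname{ht}(\mathbf p)+O\big(\operatorname{ht}(\varphi(\mathbf p))+1\big).$$

By Lemma 3.4 and (H2), the orbit avoids these fibers from a standard time on, and $\operatorname{ht}(\varphi(\mathbf x_i))\asymp\lambda^i$. Induction gives $\operatorname{ht}(\mathbf x_i)=O(\lambda^i)$. For a chain, these statements hold for $i<n$.

Comparing heights with degrees as in Lemma 3.5, we get $\deg C=O(\deg\varphi|_C)$ for nonstandard members $C$. Thus $\theta\cdot c(C)>0$, contradicting $c(C)=\theta$.

**Step 3: few standard curves are orthogonal to $\theta$.**

Call a standard curve *orthogonal* if $\theta$ vanishes on all its branches. We claim that there are only finitely many. If the ends are infinitely singular, no branch lies above them, so there are none.

Suppose the ends are irrational. For orthogonal $C$, put $Z(C)=\sum_w m(w)Z_{\omega(w)}$, where $\omega(w)$ is the end below $w$. On the span of the classes of the ends, the intersection form has $\theta$ in its kernel. It therefore equals $-\ell\otimes\ell$ for some linear form $\ell$.

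Among infinitely many orthogonal curves, two would have branches above a common end and satisfy $\ell(Z(C))\ell(Z(C'))\ge0$. Two branches above an irrational valuation meet strictly above it. By (1), the affine intersection number of these curves would be
$$\sum_{w,w'}Z_w\cdot Z_{w'}<Z(C)\cdot Z(C')\le0,$$
which is impossible.

**Step 4: chains.**

Let $w$ be a branch of a standard $D_j$. By property 1, either some $F_*^kw$ is not at infinity, or some $F_*^kw$ is a multiple of a periodic branch. In the first case $\theta(w)=0$ by (3).

In the second case the periodic branch satisfies $F_*^rw'=\delta w'$ for an integer $\delta\le\lambda_2^r$. If $\theta(w)>0$, then $\delta=\lambda^r$. So $\mu\ge1$ and $\mu^r$ is rational, contrary to Steps 1 and 2.

Thus all standard $D_j$ are orthogonal, contradicting Step 3.

**Step 5: cycles.**

Suppose the cycle has a standard member $C_0$. Its length is then nonstandard, so the members $C_i$ at standard distances $i\in\mathbb Z$ are distinct and standard. If $C_0$ were orthogonal, all of them would be, contradicting Step 3.

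So (3) gives $\deg(F_*^iC_0)\asymp\lambda^i$, where images are counted with multiplicity. For some $\varepsilon>0$ and all standard $i,k\geq0$, it follows that
$$\deg(F_*^kC_i)\ge\varepsilon\lambda^k\deg C_i.$$
By saturation, a nonstandard member satisfies this for all standard $k$. Its class is $\theta$, so $\mu^k\ge\varepsilon\lambda^k$ for all $k$, a contradiction.

Hence all members are nonstandard. If the ends are infinitely singular, then $\mu<1$, and degrees decrease strictly around the cycle. This is impossible.

If the ends are irrational, there are two of them, since a single end would have skewness zero. Fix one. Each member has exactly one branch whose limit valuation is proportional to it. Following these branches around the cycle produces a rational eigenvector of a power of $B$, contrary to Step 1. ∎

## 6 Loops with $\lambda_2=\lambda^2$

### 6.1 Skew Products

**Proposition 6.1.** *There is no path in case (b) of Theorem 2.2.*

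*Proof.* The function $x$ is a pencil, so it is nonconstant on every member.

*Case $\lambda=1$.* Write $F=(P(x),Q_0(x)y+Q_1(x))$. By density, the affine map $P$ has infinite order. The map $F$ acts injectively on curves on which $x$ is nonconstant. In a chain, $D_1$ would be preperiodic and hence periodic, so the $D_j$ could not be distinct.

The union of a cycle has an equation that is monic in $y$, say of degree $N$. Its discriminant $R(x)\ne0$ satisfies $R\circ P=Q_0^{N(N-1)}R$. Comparing degrees gives $N=1$. So the cycle is a graph $y=r(x)$ with
$$r\circ P=Q_0r+Q_1.$$

The pole of $r$ at infinity has order at most $\max\{0,\deg Q_1\}$. Its finite poles form a set stable under $P^{-1}$. So a finite pole can occur only at the fixed point of $P$. Taking $P=ax$, its order $k$ satisfies $a^{-k}=Q_0(0)$ and is standard.

The homogeneous equation has no nonzero rational solution, again by degrees. Thus $r$ is the unique solution of a standard linear system. It is standard, a contradiction.

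*Case $\lambda\ge2$.* Consider branches with $w(x)<0$. Above a standard threshold, the ratio $w(y)/w(x)$ increases by $(\deg Q_0)/\lambda$ at each step. It therefore has a standard upper bound along the path.

Suppose some limit valuation has $\omega(x)<0$. Then $m(F_*^j\omega)=O(\lambda^j)$. Let $\Phi$ be the fiber class of $x$. The nef classes $L_j=(F^j)^*H/\deg F^j$ satisfy $L_j\cdot H=1$ and $L_j\cdot\Phi=O(1/j)$. By the Hodge index theorem, they converge to $\Phi$ in $L^2$. Hence
$$-\omega(x)=Z_\omega\cdot\Phi=\lim_j \frac{m(F_*^j\omega)}{\deg F^j}=0,$$
a contradiction.

So $\deg(x|_C)/\deg C$ is infinitesimal for a nonstandard member $C$. It follows that $C$ has type $\mathbb G_m$, with a branch $w$ on which $x$ has a finite value $a$ and
$$\rho=-w(y)/w(x-a)$$
is infinite. By (H1)–(H3), $a$ is standard and preperiodic. Moving forward, iterating and translating, assume that $a=0$ is fixed, with local degree $k$.

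One step replaces $\rho$ by $(\lambda\rho-\operatorname{ord}_0Q_0)/k$. If $k<\lambda$, then $\rho$ increases forever, which is impossible. So we may take $P=x^\lambda$.

Write $\mathbf x_i=(x_i,y_i)$. As $x_0$ is neither zero nor a root of unity, there is a place with $|x_0|<1$. At that place, $\log^+|y_{i+1}|\le\lambda\log^+|y_i|+O(1)$. Hence, for a standard $\kappa$,
$$\log^+|y_i|\le\kappa\log(1/|x_i|).\tag{4}$$

Maps between members are unramified on $\mathbb G_m$. So the order of a zero of $x$ in $\mathbb G_m$ is multiplied by $\lambda$ at each step. There is thus no such zero on a member of a cycle, or on $D_j$ for large standard $j$.

On these curves, points with small $|x|$ are close to the distinguished branch. So (4) gives $\rho\le\kappa$. Using property 3 for chains, this contradicts the infinitude of $\rho$. ∎

### 6.2 Branches of Standard Slope

Since $\deg F^n$ is unbounded, only case (c) of Theorem 2.2 remains. Work in its coordinates, which are defined over a standard number field.

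At a point of $\mathcal T$ with positive integer weights $(p,q)$, the components of $F$ have weighted degrees $\lambda p$ and $\lambda q$. As $\lambda_2=\lambda^2$, their leading forms have no common zero except the origin. At an endpoint with a zero weight, $F$ is a skew product with constant leading coefficient. If its base polynomial has a finite totally invariant point, translate that point to zero.

Let $\Sigma$ be the open cone of weights for which $x^\lambda$ and $y^\lambda$ are the unique leading monomials of the two components of $F$. Within the positive quadrant, $\Sigma$ corresponds to the interior of $\mathcal T$. Past an endpoint with a zero weight, it contains the adjacent open quadrant if the base polynomial is a monomial, and otherwise stops. If $\Sigma\ne\emptyset$, scale the coordinates so that the leading coefficients are $1$.

Choose a nonstandard member $C$ and a branch $w$ with $m(w)\ge\frac12\deg C$. Put $(a,b)=(-w(x),-w(y))$.

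**Proposition 6.2.** *We have $(a,b)\in\Sigma$, and the ratio $a:b$ is nonstandard.*

*Proof.* Suppose not. We first find a divisor $E$ to which Section 4 applies.

If $(a,b)\in\Sigma$ has standard ratio, take the monomial divisor with these weights. The branch meets it at a point of $\mathbb G_m$, and $g(u)=u^\lambda$ is unramified there.

If $(a,b)\notin\Sigma$, take the endpoint of $\mathcal T$ nearest to $w$. The branch meets it at a point other than the totally invariant one, if any, leading into $\mathcal T$. No other fixed point of an iterate of $g$ is totally ramified. For positive weights, the valuations just beyond such a point would belong to $\mathcal T$. For a zero weight, $(a,b)$ would belong to $\Sigma$.

By (H1)–(H3), the meeting point is standard and preperiodic. Moving forward and iterating, it becomes a fixed point of local degree less than $\lambda$. There $F$ is regular and $(z\circ F)/z^\lambda$ is a unit. At a singular point of the weighted projective plane, we use the cyclic cover $x=z^{-p}$, $y=z^{-q}u$, or its mirror image. The germ of $F$ lifts, and the proof of Lemma 4.1 applies to the lifted curve.

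By Lemma 4.1(i), all subsequent branches have $t\ge t_0$. By (ii), the member lies on a standard curve, a contradiction. ∎

### 6.3 Branches of Nonstandard Slope

This last case is modeled on loop (c) of Figure 1. Invariant curves of arbitrarily large degree may really exist, so we must use the orbit. We show that it has no first point with a rational parameter on $C$.

**Böttcher coordinates.** The map $F$ preserves $a:b$, so the path is a cycle. The usual infinite products define
$$X=\lim(x\circ F^i)^{1/\lambda^i},\qquad Y=\lim(y\circ F^i)^{1/\lambda^i},$$
with $X\circ F=X^\lambda$ and $Y\circ F=Y^\lambda$.

They converge formally on branches with weights in $\Sigma$. At each place in $S$, they also converge where all nonleading monomials of $F$ are smaller than the leading ones by a small standard factor. There $(X,Y)$ is an analytic change of coordinates, with $X/x$ and $Y/y$ close to $1$.

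Let $(a_0,b_0)$ be the primitive vector in the direction of $(a,b)$, and put $\Theta=X^{b_0}/Y^{a_0}$. On $w$, write $\Theta=\zeta(1+\epsilon)$ with $w(\epsilon)>0$.

If $F^r$ fixes $w$, it multiplies orders on $w$ by $\lambda^r$. But $(1+\epsilon)^{\lambda^r}-1$ has the same order as $\epsilon$. Hence $\epsilon=0$ and $\zeta^{\lambda^r}=\zeta$. So the branch is given by $\Theta=\zeta$, and $(a,b)=(a_0,b_0)$.

The root of unity $\zeta$ has standard degree, and thus standard order. Replacing $F$ by a standard iterate, we may assume that it fixes $C$ and $w$.

Let $\gamma:\widetilde C\to C$ be the normalization, and let $f$ be the induced map of degree $\lambda$. Over a field $K$ of degree at most two, $\widetilde C$ is $\mathbb A^1$ or $\mathbb G_m$, with $w$ at infinity. Given an embedding into $\mathbb C_v$, put
$$G(s)=\lim_i\lambda^{-i}\log^+|f^i(s)|.$$

Enlarge $S$ so that, outside it, the coordinate change, $F$, and its leading forms for one positive weight in $\mathcal T$ have good reduction. Outside $S$, the points with bounded orbit are then exactly the integral points.

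The next proof follows the pigeonhole method of Benedetto [2] and Looper [12].

**Lemma 6.3.** *If $s\in\widetilde C(K)$ is not preperiodic and $\gamma(s)$ is $S$-integral, then $G(s)$ is not infinitesimal at some place over $S$.*

*Proof.* For $\mathbb G_m$, conjugate $f$ to $s^\lambda$. Then $s$ is an $S$-unit of standard degree and not a root of unity. The claim follows from (H1) and Kronecker's theorem.

For $\mathbb A^1$, pass to a field of standard degree over which $f$ is monic, $f(0)=0$, and $f\circ f$ splits. Let $R_v$ be the maximum of $1$ and the absolute values of the roots of $f$.

Outside $S$, the set of points with bounded $f$-orbit is the preimage under $\gamma$ of the unit bidisc. It is a totally invariant finite union of disjoint closed discs. An iterate maps each disc to itself with full degree, so there is only one. Since $f$ is monic and fixes zero, it is the unit disc. Thus $R_v=1$ and the orbit of $s$ is integral.

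Suppose $G(s)$ is infinitesimal at every place over $S$. Then $|f^i(s)|\le4R_v$ for all standard $i$.

We use one estimate twice. Suppose a monic polynomial of degree $\lambda$ has two roots at distance at least $R/2$, and its value at $z$ is $O(R)$. One root is at distance at least $R/4$ from $z$. So another is within $O(1)$ of $z$. If instead the value is $O(1)$, some root is within $O(R^{-1/(\lambda-1)})$ of $z$.

Suppose $R_v$ is large. The estimate applies to $f$, so $f^{i+1}(s)$ is within $O(1)$ of a root $\beta$ of $f$. It also applies to $f-\beta$, because each root of $f$ is within $R_v^{1/\lambda}$ of a root of $f-\beta$.

So the points $f^i(s)$ lie in $\lambda^2$ discs of radius $O(R_v^{-1/(\lambda-1)})$. For bounded $R_v$ this is trivially true as well. By the pigeonhole principle, two distinct such points lie in a common disc at every place over $S$. The product formula for their difference shows that all $R_v$ are finite.

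Thus $f$ and $s$ have finite height and are standard. But then the canonical height of $s$ is not infinitesimal, a contradiction. ∎

Let $n_0$ be least such that $\mathbf x_{n_0}=\gamma(s_0)$ for some $s_0\in\widetilde C(K)$. Fix an embedding into $\mathbb C_v$, with $v\in S$, given by Lemma 6.3. At a finite place, analytic curves and connectedness are meant in the sense of Berkovich.

For a large standard $r$, the branch $w$ extends to the smooth analytic curve
$$\mathcal B=\{(X,Y)=(\zeta_1T^a,\zeta_2T^b):|T|>r\}\subset C,$$
where $\zeta_1,\zeta_2$ are suitable powers of $\zeta$. This curve lies in the domain of the coordinates, because each ratio of a nonleading monomial to a leading one has weight at most $-1$.

On $\mathcal B$, the map $F$ is $T\mapsto T^\lambda$. As $\deg f=\lambda$, the map $\gamma$ identifies $\{G>\log r\}$ with $\mathcal B$. So $G(f^i(s_0))>\log r$ and $\mathbf x_{n_0+i}\in\mathcal B$ for some standard $i$. Points of $\mathcal B$ have infinite norm, so $n_0$ is nonstandard.

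**Lemma 6.4.** *There is a standard $W\ge1$ such that, for every standard $j$, the analytic curve $F^{-j}(\mathcal B)$ is smooth, its branches at infinity have weights $(a,b)$, and $\Theta^W$ has the same value on all branches at infinity of any one connected component.*

*Proof.* Suppose first that the standard part of the direction of $(a,b)$ lies in $\Sigma$. The ratios of monomials just mentioned then have infinite negative weight. So all $\lambda^{2j}$ preimages of a point of $\mathcal B$ under the power map lie in the domain of the coordinates. They exhaust its preimages under $F^j$.

Hence $F^{-j}(\mathcal B)$ is a disjoint union of smooth curves on which $\Theta$ is constant, and $W=1$ works.

Otherwise the standard part is a boundary ray of $\Sigma$. Since $|a|,|b|\le\deg C\le2\max\{a,b\}$, it is an endpoint $(p,q)$ of $\mathcal T$. Exchanging the coordinates if necessary, we have $p\ge1$, $q\ge0$, and
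$$e=pb-qa\ge1,\qquad e/a\text{ infinitesimal}.$$

Use the unramified $p$-fold cover $x=\tau^p$, $y=\tau^q\eta$, with $\tau\ne0$. On it $F$ lifts to
$$(\tau,\eta)\mapsto\big(\tau^\lambda(1+O(\epsilon)),\ g(\eta)+O(\epsilon)\big),\qquad \epsilon=\frac{\max\{1,|\eta|\}^\kappa}{|\tau|},$$
wherever $\epsilon$ is small. Here $\kappa$ is standard and $g$ is a standard monic polynomial of degree $\lambda$. If $\phi$ is its Böttcher coordinate, then for large $|\eta|$,
$$X=\tau^p(1+O(\epsilon)),\qquad Y=\tau^q\phi(\eta)(1+O(\epsilon)).$$

Fix a standard $r'$ slightly smaller than $r$. Consider the connected domain
$$\mathcal D=\{\eta:|\phi(g^j(\eta))|>(r')^{e/p}\}.$$
Over it, take the region where $|\tau|$ is within a factor of two of $|\phi(g^j(\eta))|^{a/(e\lambda^j)}$. In this region $\epsilon\le\exp(-ca)$ for a standard $c>0$.

By Rouché's theorem, each lift of a point of $\mathcal B$ has $\lambda^{2j}$ preimages there, counted with multiplicity. So the region covers $F^{-j}(\mathcal B)$.

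The equation $\Theta\circ F^j=\zeta$ takes the form
$$\tau_1^{\,e\lambda^j}=\zeta\,\phi(g^j(\eta))^a,\qquad \tau_1=\tau\,h(\tau,\eta),\tag{5}$$
where $h$ is analytic and infinitely close to $1$. The roots defining $h$ exist at finite places too, because $\epsilon$ is exponentially small in $a$ while $|e|_v\ge1/e$.

The substitution $\tau\mapsto\tau_1$ is invertible near the solutions. So (5) is a smooth curve, and an unramified Galois cover of $\mathcal D$, possibly disconnected. Its group consists of the $e\lambda^j$-th roots of unity. An element $\xi$ multiplies the value of $\Theta$ on a branch at infinity by $\xi^e$.

The group is abelian, so all components have the same stabilizer, which acts transitively on the branches at infinity of each. A component containing a lift of $w$ lies over $C$, by the identity theorem. It therefore has at most $2p$ branches at infinity. So $\xi^e$ takes at most $2p$ values on the stabilizer, and $W=(2p)!$ works on the cover.

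The covering group of $(\tau,\eta)\mapsto(x,y)$ acts freely and preserves $\Theta$. The conclusions thus descend to $F^{-j}(\mathcal B)$. ∎

**Proposition 6.5.** *There is no path in case (c) of Theorem 2.2.*

*Proof.* The field $\mathbb Q_v$ has a standard number of roots of unity. Choose a standard $k$ with the following property: if $\xi^W\in\mathbb Q_v$ and the order of $\xi$ divides a power of $\lambda$, then $\xi^{\lambda^k}=1$.

Put $j=i+k+1$. Let $\Gamma$ be the component of $F^{-j}(\mathcal B)$ containing $\mathbf x_{n_0-k-1}$. It is finite and surjective over $\mathcal B$, so it has a branch at infinity $\beta$. The number $\xi(\beta)=\Theta(\beta)/\zeta$ satisfies $\xi(\beta)^{\lambda^j}=1$.

Let $\sigma\in\operatorname{Gal}(\overline{\mathbb Q}_v/\mathbb Q_v)$ act through the original rational coordinates. It fixes $w$, which is a limit of rational points. So it preserves $\mathcal B$, and therefore $\Gamma$.

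The conjugates of $x$ and $y$ under $\sigma$ are standard polynomials with poles of orders $a$ and $b$ on $w$. As $a:b$ is nonstandard, distinct standard monomials have distinct weights. The leading terms of these conjugates are thus constant multiples of $x$ and $y$. The constants cancel in $\xi$, so $\sigma(\xi(\beta))=\xi(\sigma\beta)$.

By Lemma 6.4, $\xi(\beta)^W\in\mathbb Q_v$. Hence $\xi(\beta)^{\lambda^k}=1$, which means that $F^k$ maps $\beta$ to $w$.

So $\mathbf x_{n_0-1}$ lies on the component of $F^{-(i+1)}(\mathcal B)$ containing $w$. That component is the image under $\gamma$ of $\{G>\lambda^{-(i+1)}\log r\}$. It is smooth, so $\gamma$ is injective on this set.

There is consequently exactly one $s$ with
$$\gamma(s)=\mathbf x_{n_0-1},\qquad f^{i+1}(s)=f^i(s_0).$$
These equations are defined over $K$, so $s\in\widetilde C(K)$. This contradicts the minimality of $n_0$. ∎

**Proof of Theorems 3.2 and 1.1.** A model in which the orbit is not dense contains a path, by Lemma 3.3. Propositions 5.2, 6.1 and 6.5 exclude paths in all three cases of Theorem 2.2. This proves Theorem 3.2. Hence Algorithm 1 terminates on every input, which proves Theorem 1.1. ∎

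**Summary.** Table 1 places the result among the known ones.

| Unguarded loops over $\mathbb Q$ | Strongest polynomial invariant |
|---|---|
| Affine, with branching | Computable [6] |
| Single-path, solvable | Computable [8, 18] |
| Single-path, automorphism of the plane | Computable [11] |
| **Single-path, any polynomial update, two variables** | **Computable, given Theorem 2.1** |
| Single-path, any polynomial update, three or more variables | Open |
| Polynomial, with branching | Uncomputable [6] |

*Table 1. Computability of strongest polynomial invariants.*

## 7 Related Work

**Strongest invariants.** The problem goes back to Müller-Olm and Seidl [14], and we follow the formulation of [15]. The closest algorithm we know is due to Ley [11], who computes orbit closures under finitely generated groups of plane automorphisms. We treat a single map but drop invertibility, so orbits may fall onto curves after a delay. Amrollahi et al. [1] synthesize invariants of unsolvable loops without computing the whole ideal.

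**Plane polynomial dynamics.** We rely on the theory of Favre and Jonsson [4, 5] and the spectral theorem of [3]. Xie used these tools to prove the dynamical Mordell–Lang conjecture for plane polynomial maps [19] and the existence of dense orbits in the absence of invariant rational functions [20].

Two ideas in our proof come from [19]: applying Siegel's theorem to obtain backward sequences of curves with at most two branches at infinity, and studying these curves through $\nu_*$ and $\theta$. Xie's theorems do not decide whether a given orbit is dense. For that we must also exclude periodic curves of unknown degree and period.

**Hardness and the Skolem problem.** The reductions of [15] use an unbounded number of variables. Moosbrugger [13] has shown that positivity is undecidable for polynomial maps in sufficiently many variables. Kravatskiy [10] derives the decidability of the Skolem problem from [16]. Jian and He [7] establish termination of their algorithm for that problem by proof search and nonstandard models, a viewpoint they trace to manuscripts of OpenAI. Section 3.1 borrows this device.

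## 8 Conclusion

Given the effective Vojta inequality, the strongest polynomial invariant is computable for every unguarded single-path polynomial loop over $\mathbb Q$ with two variables. This includes the Van der Pol loop of [15] for every rational step size and initial state.

Three questions remain. Our algorithm searches through proofs and gives no explicit bound on degrees or running time. Proposition 6.5 uses that $\mathbb Q_v$ has finitely many roots of unity, so the proof does not cover number fields with complex places, or symbolic initial values. Finally, we know no analogue of Theorem 2.2 for three or more variables, where SPInv remains open.
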